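# A Short Proof of the Paradox of Importance Sampling with an Estimated History-Dependent Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits off-policy evaluation by importance sampling when the behavior policy is fitted by maximum likelihood. Zhou et al. (2025) express the mean squared error (MSE) of this estimator as a projected variance, which cannot increase with the history length, plus a remainder of order $n^{-3/2}$. We give a short, self-contained proof that never expands the maximum likelihood estimator (MLE). It adds to the estimation error a multiple of the score, which vanishes at the MLE, and a multiple of the log-likelihood ratio, which is nonnegative there. One elementary maximal inequality then gives the result, including the dependence of the remainder on the history length, horizon and coverage constants. The original proof tacitly assumes that the MLE lies near the true parameter. We make this requirement explicit and show that it cannot be dropped.

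## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from trajectories generated by a different policy, the behavior policy. Ordinary importance sampling (OIS) does so by weighting each return with a product of action-probability ratios. Surprisingly, a fitted behavior policy often gives a more accurate estimate than the true one. Hanna et al. (2021) observed a further gain when the fitted policy conditions on past states and actions, although the true policy ignores them.

The main theorem of Zhou et al. (2025, Theorem 2) explains this observation through an expansion of the MSE. Its proof expands the estimator in the policy parameter, imports the asymptotic linearity of the MLE, and applies the central limit theorem to the error terms. These steps bound the remainder in probability. The theorem needs a bound on its second moment, which that proof asserts without a separate argument.

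We bound the second moment directly; Table 1 compares the two routes. Our contributions are the following.

- We prove the theorem from two facts about the MLE: *it solves the score equation, and its likelihood is at least that of the true parameter*. No limit theorem or empirical process result is cited.
- We obtain an explicit finite-sample bound, which also covers the sequential IS (SIS) and doubly robust (DR) estimators.
- We clarify which maximizer the theorem concerns. It holds for the local MLE under the original assumptions, and for the global MLE in a compact, convex, identifiable model. It can fail for an unrestricted global maximizer.

**Table 1.** Ingredients of the two proofs.

| Task | Zhou et al. (2025) | This paper |
|---|---|---|
| Handling the MLE | Cited asymptotic linear expansion | Its two optimality conditions |
| Finding the projection | Covariance calculation | Subtracted at the outset |
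| Random error terms | Central limit theorem | Lemma 3 and one fourth moment |
| Passing to the MSE | Needs moments of $O_p$ terms | Bounds are already in $L^2$ |

## 2 Literature review

Three lines of work are relevant.

- **Estimated weights.** The variance reduction caused by estimating a nuisance parameter is classical (Pierce, 1982). Its interpretation as a projection is developed by Henmi & Eguchi (2004) and Henmi et al. (2007), and Hanna et al. (2021) study the phenomenon in reinforcement learning. Subtracting a multiple of the score to remove first-order sensitivity is Neyman's (1959) orthogonalization.
- **Finite-sample likelihood theory.** Ibragimov & Has'minskii (1981) and Spokoiny (2012) give general moment and deviation bounds for the MLE. Su et al. (2023) derive a high-probability expansion of inverse propensity weighting under a logistic model. It is finer than ours, since it identifies the leading bias, but is specific to that model.
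- **Empirical risk minimization.** Comparing an optimizer with the truth is the "basic inequality" of M-estimation (van de Geer, 2000). Retaining a negative quadratic term inside a supremum is the offset method of Liang et al. (2015). The replacement step in Lemma 3 adapts Maurer's (2016) proof of vector contraction, which builds on Meir & Zhang (2003).

The theorem is due to Zhou et al. (2025), and each of these devices is known. Our contribution is to combine them so that an expansion of the MLE becomes unnecessary.

## 3 Building intuition: from a bandit to MDPs

### 3.1 A two-armed example

Let $A\in\{0,1\}$ have success probability $\theta^*$, let the reward be $1$, and let the target policy always choose $A=1$. The weighted reward and the score are
$$u_\theta=\frac A\theta,\qquad s_\theta=\frac{A-\theta}{\theta(1-\theta)}.$$
A wrong parameter causes the first-order error $\mathbb Eu_\theta-1=(\theta^*-\theta)/\theta$. However, the sample average of $s_\theta$ vanishes at an interior MLE, so subtracting a multiple of it leaves the estimator unchanged. With the multiple $1-\theta^*$,
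$$\mathbb E\big[u_\theta-1-(1-\theta^*)s_\theta\big]=\frac{(\theta-\theta^*)^2}{\theta(1-\theta)}.$$
The error is now quadratic.

Next, the log-likelihood ratio of $\theta$ to $\theta^*$ has mean at most $-2(\theta-\theta^*)^2$, while its sample average is nonnegative at the MLE. *Adding a large multiple of it therefore bounds the error by a sample average whose mean is a negative quadratic near $\theta^*$.* The supremum of such an average is of order $1/n$. Our general proof makes the same two moves.

### 3.2 The MDP setting

We observe $n$ i.i.d. trajectories $H=(S_0,A_0,R_0,\dots,S_T,A_T,R_T)$ from a Markov decision process (MDP) under a Markov behavior policy $\pi_b$. Policies are densities with respect to a fixed measure on the action space. We write $\mathbb E$ for expectation under $\pi_b$, $\mathbb E_n$ for the sample average, $|\cdot|$ for the Euclidean norm and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

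For $\gamma\in(0,1]$, the return is $G_T=\sum_{t=0}^T\gamma^tR_t$. The target policy $\pi_e$ has value $v=\mathbb E_{\pi_e}G_T$.

Let $H_{t-k:t}=(S_{t-k},A_{t-k},\dots,S_t)$, truncated at time zero, and let $\Pi_k=\{\pi_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ be a class of policies depending on this history. Define
$$\lambda_t(\theta)=\prod_{j=0}^t\frac{\pi_e(A_j|S_j)}{\pi_\theta(A_j|H_{j-k:j})},\qquad u_\theta=\lambda_T(\theta)G_T,$$
$$\ell_\theta=\sum_{t=0}^T\log\frac{\pi_\theta(A_t|H_{t-k:t})}{\pi_b(A_t|S_t)},\qquad s_\theta=\nabla\ell_\theta .$$
Given a measurable maximizer $\hat\theta$ of $\mathbb E_n\ell_\theta$, the OIS estimator is $\hat v_{\rm OIS}(k)=\mathbb E_nu_{\hat\theta}$.

## 4 A direct analysis of the paradox in MDPs

We use the six assumptions of Zhou et al. (2025), with names for their constants. The first is stated in the parametric form given in their appendix.

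**Assumption 1 (Monotonicity).** The parameter of $\Pi_k$ has $k+1$ blocks, one per lag, each of size at most $d_0$. For $k'<k$, setting the last $k-k'$ blocks to zero gives $\Pi_{k'}$.

**Assumption 2 (Realizability).** $\pi_b=\pi_{\theta^*}\in\Pi_0$. As usual in likelihood theory, $\theta^*$ is an interior point of $\Theta$.

**Assumption 3 (Bounded rewards).** $|R_t|\le R_{\max}$ for all $t$.

**Assumption 4 (Coverage).** $\pi_\theta\ge\varepsilon$ and $\pi_e/\pi_\theta\le C$ for all $\theta$, where $0<\varepsilon\le1\le C$.

**Assumption 5 (Differentiability).** $\pi_\theta$ is twice differentiable in $\theta$. The norm of its gradient and the operator norm of its Hessian are at most some $M\ge1$.

**Assumption 6 (Non-singularity).** $I=\mathbb E[s_{\theta^*}s_{\theta^*}^\top]$ has smallest eigenvalue $\mu>0$.

These assumptions do not ensure that a global maximizer is near $\theta^*$. The original proof takes this for granted when it invokes Shao (2003, Theorem 4.17), a result on consistent roots of the likelihood equation. We cover both standard readings of the MLE.

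- **(L)** $\hat\theta$ maximizes the likelihood over a fixed, sufficiently small closed ball centered at $\theta^*$. This is the classical construction of a consistent root, and it needs no further assumption.
- **(G)** $\hat\theta$ maximizes the likelihood over $\Theta$, where $\Theta$ is compact and convex and no other parameter gives the same trajectory law as $\theta^*$.

### 4.1 Ordinary IS

Write $\lambda_T=\lambda_T(\theta^*)$. Let $\mathbb T(k)$ be the space of square-integrable, mean-zero functions of $H$ orthogonal to every coordinate of $s_{\theta^*}$, and set
$$W_k=\operatorname{Proj}_{\mathbb T(k)}(\lambda_TG_T).$$

**Theorem 1** (Zhou et al., 2025, Theorem 2). *Let Assumptions 1–6 hold, with $\hat\theta$ as in (L) or (G). Then, as $n\to\infty$,*
$$\operatorname{MSE}(\hat v_{\rm OIS}(k))=\frac1n\operatorname{Var}(W_k)+O\!\left(\frac{(k+1)C^{2T}R_{\max}^2}{n^{3/2}\varepsilon^2}\right),\tag{1}$$
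*with an implied constant depending only on $M,\mu,C,d_0$. Moreover, for $k'<k$,*
$$\operatorname{Var}(W_k)=\operatorname{Var}(W_{k'})-\operatorname{Var}(W_{k'}-W_k).\tag{2}$$

We deduce (1) from a finite-sample inequality that requires neither (L) nor (G). Put
$$B=(T+1)C^{T+1}R_{\max},\qquad \Lambda=\frac{2(T+1)M}{\varepsilon\sqrt\mu},\qquad \sigma^2=\operatorname{Var}(W_k).$$
Fix $r\in(0,\Lambda^{-2}]$ such that $\mathcal N=\{\theta:|I^{1/2}(\theta-\theta^*)|<r\}$ lies in $\Theta$, and let $p_n=\mathbb P(\hat\theta\notin\mathcal N)$.

**Proposition 2.** *Under Assumptions 2–6, for any maximizer $\hat\theta$ over $\Theta$ and any $n\ge\Lambda^2$,*
$$\Big|\operatorname{MSE}(\hat v_{\rm OIS}(k))-\frac{\sigma^2}n\Big|\le\frac{2\sigma\delta_n}{\sqrt n}+\delta_n^2+9B^2\Lambda^2p_n,\qquad \delta_n=\frac{10^5B\Lambda^2d}{n}.\tag{3}$$

Three comments are in order.

1. By (2), a longer history never increases the leading term of the MSE.
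2. The proof gives (1) for any maximizer with $p_n=o(n^{-3/2})$. Conditions (L) and (G) serve only to show that $p_n=O(n^{-2})$.
3. We need neither a third derivative nor continuity of the second. Numerical constants have not been optimized.

The only auxiliary result is the following inequality.

**Lemma 3.** *Let $0\in K\subseteq\mathbb R^d$. Suppose $f_0=0$ and $|f_\theta(H)-f_{\theta'}(H)|\le L|\theta-\theta'|$ for all $H$ and all $\theta,\theta'\in K$. Then, for every $\kappa>0$,*
$$Z=\sup_{\theta\in K}\big\{(\mathbb E_n-\mathbb E)f_\theta-\kappa|\theta|^2\big\}\quad\text{satisfies}\quad Z\ge0,\qquad\|Z\|_2\le\frac{3L^2d}{\kappa n}.$$

Some restriction on the maximizer is unavoidable.

**Proposition 4.** *There is a model with $\Theta=\mathbb R$ satisfying Assumptions 1–6 in which $W_k=0$, yet every global MLE gives $\operatorname{MSE}(\hat v_{\rm OIS}(k))=1/9$ for all $n$.*

### 4.2 Sequential IS and doubly robust estimators

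Fix bounded functions $Q_0,\dots,Q_T$. Let $V_t(x)$ be the mean of $Q_t(x,\cdot)$ under $\pi_e(\cdot|x)$, with $V_{T+1}=0$. Suppose that $U_t=R_t-Q_t(S_t,A_t)+\gamma V_{t+1}(S_{t+1})$ satisfies $|U_t|\le U_{\max}$. The DR estimator is $\mathbb E_nu^{\rm DR}_{\hat\theta}$, where
$$u^{\rm DR}_\theta=V_0(S_0)+\sum_{t=0}^T\gamma^t\lambda_t(\theta)U_t .$$
Taking $Q_t\equiv0$ gives SIS.

**Corollary 5.** *Equations (2) and (3) hold for these estimators, with $W_k=\operatorname{Proj}_{\mathbb T(k)}(u^{\rm DR}_{\theta^*})$ and $B=\sup|V_0|+(T+1)C^{T+1}U_{\max}$.*

## 5 Discussion

The two optimality conditions of the MLE play separate roles. The score equation lets us subtract the best linear combination of scores without changing the estimator, which explains the variance reduction. The likelihood inequality controls the second-order cost of fitting the policy.

Inequality (3) only bounds this cost from above. Choosing the history length optimally would require its leading coefficient, as Su et al. (2023) obtain for the bias in logistic models.

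## References

Hanna, J. P., Niekum, S., and Stone, P. Importance sampling in reinforcement learning with an estimated behavior policy. *Machine Learning*, 110, 2021.

Hardy, G. H. and Wright, E. M. *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979.

Henmi, M. and Eguchi, S. A paradox concerning nuisance parameters and projected estimating functions. *Biometrika*, 91, 2004.

Henmi, M., Yoshida, R., and Eguchi, S. Importance sampling via the estimated sampler. *Biometrika*, 94, 2007.

Ibragimov, I. A. and Has'minskii, R. Z. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

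Neyman, J. Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, 1959.

Pierce, D. A. The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics*, 10, 1982.

Shao, J. *Mathematical Statistics*, 2nd ed. Springer, 2003.

Spokoiny, V. Parametric estimation. Finite sample theory. *Annals of Statistics*, 40, 2012.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102, 2023.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Vapnik, V. *The Nature of Statistical Learning Theory*. Springer, 1995.

Zhou, H., Hanna, J. P., Zhu, J., Yang, Y., and Shi, C. Demystifying the paradox of importance sampling with an estimated history-dependent behavior policy in off-policy evaluation. *ICML*, 2025. arXiv:2505.22492.

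## A Proofs

### A.1 Proof of Lemma 3

Taking $\theta=0$ shows that $Z\ge0$. By continuity in $\theta$ and monotone convergence, we may assume that $K$ is finite. Let $\xi\sim N(0,\mathrm{Id}_d)$ and $c=\sqrt{2\pi}L$. We claim that, for every $m:K\to\mathbb R$,
$$
\begin{aligned}
\mathbb E\max_\theta\{f_\theta(H)-\mathbb Ef_\theta+m(\theta)\}
&\le\max_{\theta,\theta'}\Big\{L|\theta-\theta'|+\frac{m(\theta)+m(\theta')}2\Big\}\\
&\le\mathbb E\max_\theta\{c\,\xi^\top\theta+m(\theta)\}.
\end{aligned}\tag{4}
$$
For the first inequality, let $\vartheta=\vartheta(H)$ attain the maximum on the left, and let $\vartheta'$ be a copy of $\vartheta$ independent of $H$. The left side equals
$$\mathbb E\Big[f_\vartheta(H)-f_{\vartheta'}(H)+\frac{m(\vartheta)+m(\vartheta')}2\Big],$$
and the Lipschitz bound applies. For the second, fix $\theta,\theta'$ and evaluate the last maximand at whichever has the larger inner product with $\xi$. The resulting expectation is $\frac12(m(\theta)+m(\theta'))$ plus $\frac c2\mathbb E|\xi^\top(\theta-\theta')|=L|\theta-\theta'|$.

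Apply (4) to $f/n$ for each trajectory in turn, conditioning on all other variables and absorbing them into $m$. The $n$ independent Gaussian vectors sum to a copy of $\sqrt n\,\xi$, so
$$\mathbb E\max_\theta\{(\mathbb E_n-\mathbb E)f_\theta+m(\theta)\}\le\mathbb E\max_\theta\{cn^{-1/2}\xi^\top\theta+m(\theta)\}.$$
For $z\ge0$, choose $m(\theta)=-\kappa|\theta|^2-z\mathbf 1\{\theta\ne0\}$. The maximum on the left is $(Z-z)_+$. Completing the square on the right gives
$$\mathbb E(Z-z)_+\le\mathbb E\Big(\frac{\pi L^2|\xi|^2}{2\kappa n}-z\Big)_+.$$
Integrate over $z\ge0$, using $\int_0^\infty(x-z)_+\,dz=x^2/2$ for $x\ge0$. Since $\mathbb E|\xi|^4=d(d+2)\le3d^2$ and $\pi\sqrt3/2<3$, the lemma follows. ∎

### A.2 Proofs of Proposition 2 and Theorem 1

**Notation.** Divide the rewards by $B$ and take $I^{1/2}(\theta-\theta^*)$ as the new parameter. Thus $B=1$, $\theta^*=0$ and $\mathcal N=\{|\theta|<r\}$. The score $s:=s_0$ satisfies $\mathbb Ess^\top=\mathrm{Id}_d$.

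In the original parameter, $\log\pi_\theta$ has gradient bounded by $M/\varepsilon$ and Hessian bounded by $2M^2/\varepsilon^2$. Also $\nabla u_\theta=-u_\theta s_\theta$. In the new parameter, therefore,
$$|s_\theta|\le\Lambda,\qquad\|\nabla s_\theta\|_{\rm op}\le\Lambda^2,\qquad|u_\theta|\le1,\qquad|\nabla u_\theta|\le\Lambda.\tag{5}$$
In particular, $\Lambda^2\ge\mathbb E|s|^2=d\ge1$.

The function $e^{\ell_\theta}$ is the density of the trajectory law under $\pi_\theta$ relative to that under $\pi_b$. Hence, for $\theta\in\mathcal N$,
$$\mathbb Ee^{\ell_\theta}=1,\qquad\mathbb E[e^{\ell_\theta}s_\theta]=0,\qquad\mathbb E[e^{\ell_\theta}u_\theta]=v.\tag{6}$$
The second identity is the derivative of the first, by bounded convergence. The third holds because $e^{\ell_\theta}u_\theta=\lambda_TG_T$.

**Proof of Proposition 2.**

*Step 1: subtract the score.* Define
$$\beta=\mathbb E[u_0s],\qquad\psi_\theta=u_\theta-v-\beta^\top s_\theta,\qquad W=\psi_0 .$$
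The constant $1$ and the coordinates of $s$ are orthonormal. Hence $W=W_k$ and $v^2+|\beta|^2+\sigma^2=\mathbb Eu_0^2\le1$. By (5), $\psi_\theta$ is $2\Lambda^2$-Lipschitz on $\mathcal N$.

Write $\hat v=\hat v_{\rm OIS}(k)$. On the event $\mathcal E=\{\hat\theta\in\mathcal N\}$, the score equation $\mathbb E_ns_{\hat\theta}=0$ gives
$$D:=\hat v-v-\mathbb E_nW=\mathbb E_n(\psi_{\hat\theta}-W).\tag{7}$$

*Step 2: bound two means.* Fix $\theta\in\mathcal N$ and put $\rho_\theta=\ell_\theta-\theta^\top s$. By (5) and $|\theta|\le\Lambda^{-2}$,
$$|\ell_\theta|\le\Lambda|\theta|\le1,\qquad|\nabla\rho_\theta|\le\Lambda^2|\theta|\le1,\qquad|\rho_\theta|\le\tfrac12\Lambda^2|\theta|^2\le\tfrac12|\theta|.$$
Since $\|\theta^\top s\|_2=|\theta|$, we get $\frac12|\theta|\le\|\ell_\theta\|_2\le\frac32|\theta|$.

For $|x|\le1$ we have $x^2/3\le e^x-1-x\le x^2$ and $|e^x-1|\le2|x|$. The first identity in (6) thus gives
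$$\mathbb E\rho_\theta=\mathbb E\ell_\theta=-\mathbb E[e^{\ell_\theta}-1-\ell_\theta]\le-|\theta|^2/12.\tag{8}$$
By (6), $\mathbb E[e^{\ell_\theta}\psi_\theta]=0$. Together with $\mathbb E[sW]=0$, this yields
$$-\mathbb E\psi_\theta=\mathbb E\big[(e^{\ell_\theta}-1)(\psi_\theta-W)\big]+\mathbb E\big[(e^{\ell_\theta}-1-\theta^\top s)W\big].$$
The first term is at most $3|\theta|\cdot2\Lambda^2|\theta|$ in absolute value. In the second, $|e^{\ell_\theta}-1-\theta^\top s|\le\ell_\theta^2+|\rho_\theta|\le2\Lambda^2|\theta|^2$ and $\mathbb E|W|\le1$. Hence
$$|\mathbb E\psi_\theta|\le8\Lambda^2|\theta|^2.\tag{9}$$

*Step 3: add the log-likelihood ratio.* For each sign, set
$$f^\pm_\theta=\pm\Lambda^{-2}(\psi_\theta-W)+120\rho_\theta .$$
These functions vanish at $0$ and are $122$-Lipschitz on $\mathcal N$. By (8) and (9), $\mathbb Ef_\theta^\pm\le-2|\theta|^2$.

Let $Z_\pm$ be their suprema from Lemma 3, with $K=\mathcal N$ and $\kappa=1$. Then $\mathbb E_nf^\pm_\theta\le Z_\pm-|\theta|^2$ throughout $\mathcal N$. On $\mathcal E$, identity (7) and the inequality $\mathbb E_n\ell_{\hat\theta}\ge\mathbb E_n\ell_0=0$ give
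$$
\begin{aligned}
\pm\Lambda^{-2}D&\le\pm\Lambda^{-2}D+120\,\mathbb E_n\ell_{\hat\theta}
=\mathbb E_nf^\pm_{\hat\theta}+120\,\hat\theta^\top\mathbb E_ns\\
&\le Z_\pm-|\hat\theta|^2+120\,\hat\theta^\top\mathbb E_ns
\le Z_\pm+3600\,|\mathbb E_ns|^2 .
\end{aligned}
$$
The final bound no longer involves $\hat\theta$. Since $\mathbb E|s|^4\le\Lambda^2d\le nd$, expanding the fourth power gives
$$\mathbb E|\mathbb E_ns|^4=\frac{n\,\mathbb E|s|^4+n(n-1)(d^2+2d)}{n^4}\le\frac{4d^2}{n^2}.$$
Lemma 3 now yields
$$\|D\mathbf 1_{\mathcal E}\|_2\le(6\cdot122^2+7200)\,\frac{\Lambda^2d}n\le\delta_n .$$

To conclude, note that $\mathbb E(\mathbb E_nW)^2=\sigma^2/n$ and
$$(\hat v-v)^2-(\mathbb E_nW)^2=2D\,\mathbb E_nW+D^2 .$$
By Cauchy–Schwarz, the event $\mathcal E$ contributes at most $2\sigma\delta_n/\sqrt n+\delta_n^2$ to the expected absolute value of this difference. Both squares on the left lie in $[0,9\Lambda^2]$, because $|\hat v-v|\le2$ and $|W|\le2+\Lambda$. The complement of $\mathcal E$ therefore contributes at most $9\Lambda^2p_n$. Restoring the scale $B$ proves (3). ∎

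**Proof of Theorem 1.** Assume (G). By (5) and convexity, $\ell_\theta$ is $\Lambda$-Lipschitz on $\Theta$. Its mean is thus continuous, and is negative for $\theta\neq0$ by identifiability and the strict Jensen inequality. By compactness, there is $\kappa>0$ with $\mathbb E\ell_\theta\le-2\kappa|\theta|^2$ on $\Theta\setminus\mathcal N$.

Apply Lemma 3 to $\ell_\theta$ on $\Theta$ with this $\kappa$. If $\hat\theta\notin\mathcal N$, then $0\le\mathbb E_n\ell_{\hat\theta}\le Z-\kappa r^2$. Markov's inequality gives
$$p_n\le\frac{\mathbb EZ^2}{\kappa^2r^4}=O(n^{-2}).$$
Case (L) reduces to (G). Indeed, by (8), any closed ball around $\theta^*$ contained in $\mathcal N$ is identifiable, so we may take it as $\Theta$ and shrink $r$.

In both cases the last two terms of (3) are $O(n^{-2})$. For the first term, return to the original scale. Since $\lambda_T\le C^{T+1}$ and $\mathbb E\lambda_T=1$, we have $\sigma^2\le(T+1)^2R_{\max}^2C^{T+1}$. With $d\le d_0(k+1)$, this gives
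$$\frac{2\sigma\delta_n}{\sqrt n}\le\frac{8\cdot10^5M^2d_0}{\mu}\cdot(T+1)^4C^{(3-T)/2}\cdot\frac{(k+1)C^{2T}R_{\max}^2}{n^{3/2}\varepsilon^2}.$$
If $C=1$, Assumption 4 would force $\pi_\theta=\pi_e$ almost everywhere for every $\theta$, contradicting (8). So $C>1$, and the middle factor is bounded uniformly in $T$. This proves (1).

By Assumption 1, the original score vector of $\Pi_{k'}$ is a subvector of that of $\Pi_k$. Hence $\mathbb T(k)\subseteq\mathbb T(k')$, and $W_k$ is the projection of $W_{k'}$ onto $\mathbb T(k)$. Pythagoras' theorem gives (2). ∎

### A.3 Proofs of Proposition 4 and Corollary 5

**Proof of Proposition 4.** We adapt the family $\sin(\theta x)$, a familiar example of infinite VC dimension (Vapnik, 1995). Take $T=0$, so that there is no history and all classes $\Pi_k$ coincide. Let the state $X$ be uniform on $[0,1]$, the actions be $\pm1$, the reward be $1$, and $\pi_e=\pi_b=1/2$. Then $v=1$ and $\lambda_TG_T=1$, so $W_k=0$.

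Choose a smooth $1$-periodic function $\varphi:\mathbb R\to[-1,1]$ with $\varphi(0)=0$ and $\varphi'(0)=1$ that equals $1$ on one open interval and $-1$ on another. Set
$$\pi_\theta(a|x)=\tfrac12+\tfrac14a\,\varphi(\theta x),\qquad\theta\in\mathbb R .$$
Assumptions 1–6 hold with $\theta^*=0$, $\varepsilon=1/4$, $C=2$ and $I=1/12$.

Almost surely, $X_1,\dots,X_n$ are linearly independent over $\mathbb Q$. For such numbers, Kronecker's theorem (Hardy & Wright, 1979, Chapter XXIII) states that $\{(\theta X_1,\dots,\theta X_n):\theta\in\mathbb R\}$ is dense modulo $1$. Some $\theta$ therefore satisfies $\varphi(\theta X_i)=A_i$ for every $i$.

Since $\pi_\theta\le3/4$, every global MLE has $\pi_{\hat\theta}(A_i|X_i)=3/4$ for all $i$. Thus $\hat v_{\rm OIS}(k)=2/3$ almost surely, and its MSE is $1/9$. ∎

**Proof of Corollary 5.** The proofs of (2) and (3) use $u_\theta$ only through (5) and (6). The bounds in (5) hold for $u_\theta^{\rm DR}/B$, because $\lambda_t(\theta)\le C^{T+1}$ and, in the new parameter, $|\nabla\lambda_t(\theta)|\le\Lambda\lambda_t(\theta)$. For (6), a change of measure up to time $t$ followed by telescoping gives
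$$\mathbb E[e^{\ell_\theta}u_\theta^{\rm DR}]=\mathbb E_{\pi_e}\Big[V_0(S_0)+\sum_{t=0}^T\gamma^tU_t\Big]=v.\qquad∎$$
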